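# The Asymptotic Price of Unknown Transferability in Multi-source Transfer Learning on Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Tong, Xu, Huang and Zheng measure transferability by the convex weights that minimize the expected Pearson $\chi^2$ loss of a mixture of empirical distributions. These weights depend on the unknown distributions, so their loss is that of an oracle. This paper determines how closely a learner can approach it. Consider an alphabet of size $m$, with $n_0$ target samples, $N$ samples in total, and a known lower bound $\tau$ on the target probabilities. Let $m\to\infty$ and $n_0/m\to\infty$, with $N/n_0$ and the number of sources both $m^{o(1)}$. We compare a learner with the larger of the oracle loss and $(m-1)/N$, and write $c=n_0\tau\log m$. If there are at least two sources and $(N/n_0)\min\{1,\sqrt c\}\to\infty$, the best worst-case ratio is asymptotic to
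$$\frac1{1-e^{-4\sqrt c}}.$$
Without these last two conditions, it is of order $1+\min\{N/n_0,c^{-1/2}\}$. Our estimator chooses its weights symbol by symbol and is not computationally efficient. When every source sample is at least as large as the target sample, any rule that learns a single weight vector has ratio at least of order $\min\{N/n_0,(n_0\tau)^{-1/2}\}$.

## 1 Introduction

A transfer learning algorithm has to decide how much to trust each source task. For discrete data, Tong et al. [1] give an exact answer. They combine the empirical distributions of the tasks linearly, compute the expected $\chi^2$ loss on the target, and take the minimizing weights $\boldsymbol\alpha^*$ as the transferability measure. These weights reflect task similarity, sample sizes and model complexity.

A learner does not know $\boldsymbol\alpha^*$. The algorithm of [1] substitutes empirical quantities for the unknown ones, and the analysis leaves open how much of the predicted gain can be realized. Results on mean estimation suggest that little is lost in high dimension [2, 3]. However, the loss in [1] divides by the unknown target probabilities. Trusting a source on a symbol absent from the target sample can be harmless or very costly, depending on how rare that symbol is. The probabilities are only assumed positive in [1], and we show that their size decides whether the oracle loss can be attained.

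We work with a large alphabet, a target sample much larger than the alphabet, and a subpolynomial number of sources and sample size ratio. In this regime, our contributions are the following.

- We determine the order of the best worst-case ratio to the oracle. With no lower bound on the target probabilities, no learner improves on the ratio of the target-only estimator by more than a constant factor.
- With at least two sources and enough source data, we determine this ratio up to a factor $1+o(1)$. The lower bound holds even if the source distributions are revealed to the learner.
- We construct an estimator that attains the ratio, given the lower bound on the target probabilities.
- For sources with at least as many samples as the target, we show that learning $\boldsymbol\alpha$ is not enough. There is a range where every data-driven choice of $\boldsymbol\alpha$ has a diverging ratio, while the ratio of our estimator tends to one.

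All proofs follow the references, in the supplementary material.

## 2 Problem Formulation and Analysis

We identify $\mathcal X\times\mathcal Y$ with $\{1,\dots,m\}$. Task $0$ is the target and tasks $1,\dots,k$ are the sources. Task $i$ supplies $n_i$ i.i.d. samples from $P^{(i)}$, independently of the other tasks, with empirical distribution $\hat P^{(i)}$. For a positive distribution $P$ and any vector $Q$, let
$$\chi^2(P,Q)\triangleq\sum_j\frac{(Q(j)-P(j))^2}{P(j)}.$$

### 2.1 The Price of Unknown Transferability

For $\boldsymbol\alpha$ in the simplex $\mathcal A_k$, Theorem 3 of [1] states that the expected loss of $\sum_i\alpha_i\hat P^{(i)}$ is
$$L^{(\boldsymbol\alpha)}=\chi^2\Big(P^{(0)},\sum_{i=0}^k\alpha_iP^{(i)}\Big)+\sum_{i=0}^k\frac{\alpha_i^2}{n_i}V^{(i)},\qquad V^{(i)}\triangleq\sum_j\frac{P^{(i)}(j)(1-P^{(i)}(j))}{P^{(0)}(j)}.\tag{1}$$
Put
$$L^*\triangleq\min_{\boldsymbol\alpha\in\mathcal A_k}L^{(\boldsymbol\alpha)},\qquad N\triangleq\sum_{i=0}^kn_i,\qquad r\triangleq\frac N{n_0},\qquad B\triangleq\max\Big\{L^*,\frac{m-1}N\Big\}.$$
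The benchmark $B$ equals $L^*$ unless the oracle does better than the empirical distribution of $N$ target samples. Using $B$ only strengthens our lower bounds. Theorem 8 gives the upper bound in terms of $L^*$ itself.

**Definition 1.** *Given $m,n_0,\dots,n_k$ and $\tau\in[0,1/m]$, the price $\Lambda$ is the infimum of the numbers $\tilde\Lambda\ge1$ for which some possibly randomized, distribution-valued estimator $Q$ satisfies*
$$\mathbb E\,\chi^2(P^{(0)},Q)\le\tilde\Lambda B\tag{2}$$
*for all source distributions and all positive targets with $\min_jP^{(0)}(j)\ge\tau$. The price $\Lambda_{\rm lin}$ is defined in the same way for estimators $Q=\sum_i\hat\alpha_i\hat P^{(i)}$, where $\hat{\boldsymbol\alpha}\in\mathcal A_k$ may depend on all the data.*

Both sides of (2) are continuous in the source distributions, so requiring positive sources, as in [1], changes nothing. The estimator $\hat P^{(0)}$ has expected loss $(m-1)/n_0$, and hence $\Lambda\le\Lambda_{\rm lin}\le r$.

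We consider sequences of problems with
$$m\to\infty,\qquad n_0/m\to\infty,\qquad k=m^{o(1)},\qquad r=m^{o(1)},\tag{3}$$
and write, with natural logarithms,
$$c\triangleq n_0\tau\log m,\qquad\kappa(c)\triangleq\frac1{1-e^{-4\sqrt c}}.$$

**Theorem 2.** *Assume (3), $k\ge2$ and $r\min\{1,\sqrt c\}\to\infty$. Then $\Lambda=(1+o(1))\,\kappa(c)$.*

**Corollary 3.** *Assume (3). For any $k\ge1$ and $\tau\ge0$,*
$$\Lambda=\Theta\big(1+\min\{r,\,c^{-1/2}\}\big).$$

Suppose that (3) holds and $r\to\infty$. Then the benchmark is attainable up to a constant exactly when $n_0=\Omega(1/(\tau\log m))$. With two or more sources, it is attainable up to $1+o(1)$ exactly when $c\to\infty$. At the other extreme, $\tau=0$ gives $\Lambda=\Theta(r)$, the order obtained by ignoring the sources. The smallest target probability is thus a fourth factor governing transfer, beside the three identified in [1].

### 2.2 Lower Bounds

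**Theorem 4.** *Assume (3), $c=O(1)$ and $r\sqrt c\to\infty$. If $k\ge2$, then $\Lambda\ge(1-o(1))\kappa(c)$. If $k=1$, then $\Lambda=\Omega(c^{-1/2})$. Both bounds hold even when the source distributions are known.*

In the example behind this theorem, one source gives a small common probability to $m-1$ symbols and another gives them none. The first source is accurate on almost all of these symbols. A vanishing fraction of them are far rarer under the target, and they determine how the two sources should be mixed. We place their expected counts at points $\lambda+z^2$, where $z$ runs over either a lattice or its half-step translate. The two choices give asymptotically indistinguishable data, but they call for different weights.

The next result concerns all algorithms that keep the linear form of [1].

**Theorem 5.** *Assume (3) and $n_i\ge n_0$ for all $i$. For all large $m$,*
$$\Lambda_{\rm lin}\ge\tfrac1{576}\min\{r,\,(n_0\tau)^{-1/2}\}.$$

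When $r\to\infty$, a bounded ratio with learned weights therefore needs $n_0=\Omega(1/\tau)$. This is a factor $\log m$ more than is necessary. For example, if $n_0\tau=(\log m)^{-1/2}$, then $\Lambda_{\rm lin}\to\infty$ while $\Lambda\to1$.

## 3 Symbol-wise Combination and Transfer Learning Algorithm

From now on, $\delta>0$ is a small fixed number. Constants in $O(\delta)$ are absolute. Other asymptotic terms may depend on $\delta$, but not on the task distributions.

### 3.1 Combining Models at One Symbol

Let a symbol have target count $X\sim\mathrm{Poi}(p)$, and let a combination of sources predict the value $s$ for $p$. The estimate $aX+(1-a)s$ has expected loss
$$\ell(a,s;p)\triangleq\mathbb E\frac{(aX+(1-a)s-p)^2}{p}=a^2+(1-a)^2\frac{(s-p)^2}p.$$
The obstacle to estimating this loss is the factor $1/p$. We replace it by a surrogate.

**Lemma 6.** *Let $0<\lambda\le1$, $K>0$, $y=\sqrt{K\lambda}$, $\rho=\coth^2y$, and*
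$$\psi(p)\triangleq\frac{\cosh2y-\cos\big(2\sqrt{K(p-\lambda)}\big)}{p\,(\cosh2y+1)}.$$
*Then $\psi(p)\le1/p\le\rho\,\psi(p)$ for $p\ge\lambda$. There is a function $U$ such that, for $q\ge0$ and $X\sim\mathrm{Poi}(p)$,*
$$\mathbb E\,U(q,X)=(p-q)^2\psi(p),\qquad|U(q,x)|\le C_0\,e^{K/2}(1+q)^2(1+x)^{3/2},$$
*where $C_0$ is an absolute constant.*

Minimizing the surrogate loss would only guarantee the factor $\rho$. We reduce this factor to the Kantorovich constant
$$\kappa_\rho\triangleq\frac{(1+\sqrt\rho)^2}{4\sqrt\rho}=\frac1{1-e^{-4y}}.\tag{4}$$
Let $\Gamma=(1+\delta)\kappa_\rho$. To compare a response $(b,f)$ with a candidate $(a,s)$, define
$$D(p)\triangleq\ell(b,f;p)-\Gamma\,\ell(a,s;p),\qquad A\triangleq(1-b)^2f^2-\Gamma(1-a)^2s^2.$$
Since $D(p)-A/p$ is affine in $p$, for every $q>0$ we have
$$D(p)=D(q)+D'(q)(p-q)+\frac A{q^2}\cdot\frac{(p-q)^2}p.\tag{5}$$
Write $A_\pm=\max\{\pm A,0\}$.

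**Lemma 7.** *Let $I\subset(0,\infty)$ be a compact interval, and let $(a,s)$ be a finitely supported random element of $[0,1]\times I$. There are nonrandom $b\in[0,1]$, $f\in I$ and $q>0$ such that*
$$\mathbb E\,D(q)\le0,\qquad\mathbb E\,D'(q)=0,\qquad\mathbb E[\rho A_+-A_-]\le0,\tag{6}$$
$$q^2\ge\tfrac\delta2(\min I)^2,\qquad|q^2-f^2|\le\tfrac2\delta\max_{x\in I}|x^2-f^2|.\tag{7}$$

The response is a weighted average of the candidates. It gives extra weight to those that predict little when $X=0$, and it does not depend on $p$.

### 3.2 Multi-source Algorithm

Set
$$n=(1-3\delta)n_0,\quad K=(1-6\delta)\log m,\quad\lambda=\frac{(1-3\delta)\min\{c,1/\delta\}}{\log m},\quad G=\lceil m^\delta\rceil,\quad R=\lceil m^{4\delta}\rceil,$$
with $\rho$ and $\Gamma$ as above. Then $p_j\triangleq nP^{(0)}(j)\ge\lambda$.

**Algorithm 1.**

1. Reserve $\lceil\delta n_0\rceil$ target samples, with empirical distribution $\check P$. From the rest, take two disjoint batches whose sizes are independent Poisson variables with means $n$ and $\delta n$. Call their counts $X_j$ and $Y_j$. If the samples run out, return $\hat P^{(0)}$.
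2. Let $I_j=\{x\ge\lambda:|\sqrt x-\sqrt{Y_j/\delta}|\le\log m\}$. Call $j$ *frequent* if $Y_j/\delta\ge\log^4m$. Put $U_j(q)=((X_j-q)^2-X_j)/\max I_j$ for frequent $j$, and $U_j(q)=U(q,X_j)$ otherwise.
3. Form all *candidates* $\mathbf a=(a,s_1,\dots,s_m)$ as follows. Take $a\in\{0,1/G,\dots,1\}$ and a convex combination of $n\hat P^{(1)},\dots,n\hat P^{(k)}$. To obtain $s_j$, project its $j$th entry onto $I_j$ and round down to the uniform grid of $G+1$ points on $I_j$.
4. For each list of $R$ candidates, form a *response* $\mathbf b=(b_j,f_j,q_j)_{j\le m}$ by applying Lemma 7, at each $j$, to the empirical law of $(a,s_j)$ in the list.
5. Let $D_j,A_j$ be the quantities $D,A$ for $(b_j,f_j)$ and $(a,s_j)$, and put
$$\hat\Phi(\mathbf b,\mathbf a)=\sum_j\Big[D_j(q_j)+D_j'(q_j)(X_j-q_j)+\frac{\rho(A_j)_+-(A_j)_-}{q_j^2}\,U_j(q_j)\Big].$$
Find a distribution $\xi$ on responses that minimizes $\max_{\mathbf a}\mathbb E_{\mathbf b\sim\xi}\hat\Phi(\mathbf b,\mathbf a)$.
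6. Let $\tilde Q(j)=\frac1n\mathbb E_{\mathbf b\sim\xi}[b_jX_j+(1-b_j)f_j]$ and $Z=\sum_j\tilde Q(j)$. Return $Q=\tilde Q/Z$ if $Z\ge1$, and $Q=\tilde Q+(1-Z)\check P$ otherwise.

**Theorem 8.** *Let $m\to\infty$, $n_0/m\to\infty$, $k=m^{o(1)}$ and $c\ge m^{-o(1)}$. For all large $m$, the output of Algorithm 1 satisfies*
$$\mathbb E\,\chi^2(P^{(0)},Q)\le(1+O(\delta))\,\kappa(c)\,L^*+\frac{m^{1-\delta+o(1)}}{n_0},$$
*uniformly over source distributions, source sample sizes, and targets with $\min_jP^{(0)}(j)\ge\tau$.*

Step 5 is a linear program of size up to $\exp(m^{4\delta+o(1)})$. The algorithm establishes the statistical limit and is not intended for practical use.

## 4 Related Work

**Transferability and adaptation.** The oracle and the loss are those of [1]. Zhang et al. [4] develop a related asymptotic theory of source weights under Kullback–Leibler loss. Balasundaram and Thangaraj [5] study discrete estimation when side information about the distribution is given.

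The closest work concerns adaptation to unknown similarity. Blanchard, Fermanian and Marienwald [2] show that data-driven convex combinations of means approach an oracle risk as the effective dimension grows. Chakraborty and Maity [3] study a worst-case ratio like ours, under squared Euclidean loss and against an oracle that knows bounds on the source biases. For a fixed number $k\ge2$ of sources of size $n_1$ in dimension $m$, they obtain the order $\max\{1,n_1/(mn_0)\}$, which is bounded under (3). Our obstruction comes from the unknown denominators of the loss, and it is present even with one known source. Hanneke and Kpotufe [6] prove impossibility results for adaptation in multitask classification. Trading off the risks at two indistinguishable hypotheses is a classical method; see Brown and Low [7].

**Rare symbols.** Logarithmic savings in sample size are familiar from estimation of the unseen [8, 9], of divergences [10], and from tolerant testing [11]. Our $\psi$ is modeled on the Chebyshev construction of Wu and Yang [9], and our lattice priors replace their moment-matched priors. Their upper and lower constants differ, whereas Theorem 2 needs matching ones. Complex-analytic bounds for such priors appear in Polyanskiy and Wu [12]. These works estimate or test a scalar functional. They do not give the ratio to an oracle for estimating the distribution itself.

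**Aggregation through games.** Bousquet, Kane and Moran [13] used the minimax theorem to obtain the optimal approximation factor for density estimation in total variation. Sparsifying a mixed strategy by sampling follows Lipton and Young [14]. Lemma 7 supplies the responses needed to use these ideas for the $\chi^2$ loss.

## 5 Conclusion

In the regime (3), the cost of not knowing the transferability measure of [1] is governed by $n_0\tau\log m$. We found its order in general, and its exact asymptotic value for two or more sources with enough data. We also showed that learning a single weight vector can lose an unbounded factor where symbol-wise weights lose nothing. We have not determined the constant for one source, the price outside (3), or whether an efficient estimator attains $\kappa(c)$.

# Supplementary Material

We use three elementary facts. First, if a vector $\tilde Q$ has sum $Z$, then
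$$\chi^2(P,\tilde Q)=\sum_j\frac{(\tilde Q(j)-ZP(j))^2}{P(j)}+(1-Z)^2.\tag{8}$$
In particular, $\chi^2(P,\tilde Q/Z)\le\chi^2(P,\tilde Q)/Z^2$ when $Z>0$.

Second, for $X\sim\mathrm{Poi}(p)$,
$$\mathbb P(|\sqrt X-\sqrt p|\ge t)\le2e^{-t^2}.\tag{9}$$
This follows from the Chernoff bound and $x\log(x/p)-x+p\ge(\sqrt x-\sqrt p)^2$.

Third, by concavity of $1-e^{-x}$, multiplying $c$ by $1+O(\delta)$ multiplies $\kappa(c)$ by $1+O(\delta)$, uniformly in $c$.

## A Proof of Theorem 4

In this section, put
$$u=\delta,\quad n=(1+\delta)n_0,\quad\lambda=(1+\delta)n\tau,\quad K=(1+2\delta)\log m,\quad y=\sqrt{K\lambda},$$
and let $d=d_0=\tanh y$ and $d_1=1/d$. The hypotheses give $\lambda\to0$, $d=\Theta(y)$ and $rd\to\infty$. Hence $d,\lambda\ge m^{-o(1)}$.

**Step 1: the priors.** Let $\mathcal Z_0=\frac\pi{\sqrt K}(\mathbb Z+\frac12)$, $\mathcal Z_1=\frac\pi{\sqrt K}\mathbb Z$ and $\sigma=\sqrt{\lambda/K}/u$. Let $\nu_i$ be the measure that receives mass $\sigma e^{-\delta z^2}$ at $\lambda+z^2$ from each $z\in\mathcal Z_i$. Comparing sums with integrals gives
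$$\int(1+p^2)\,d\nu_i=O(\sigma\sqrt K)=O(\sqrt\lambda)=o(d).\tag{10}$$
The expansions
$$\sum_{l\in\mathbb Z}\frac1{y^2+\pi^2(l+\frac12)^2}=\frac{\tanh y}y,\qquad\sum_{l\in\mathbb Z}\frac1{y^2+\pi^2l^2}=\frac{\coth y}y$$
show that $u\sigma\sum_{z\in\mathcal Z_i}(\lambda+z^2)^{-1}=d_i$. At $p=\lambda+z^2$ we have $1-e^{-\delta z^2-p}\le\min\{1,2p\}$. Inserting the weights $e^{-\delta z^2}$ or $e^{-\delta z^2-p}$ therefore changes this quantity by $O(\sigma\sqrt K)=o(d)$. Thus
$$u\int\frac{d\nu_i}p=(1+o(1))d_i,\qquad u\int\frac{e^{-p}}p\,d\nu_i=(1+o(1))d_i.\tag{11}$$

Let $J=\lceil\log^2m\rceil$. The probability measure $\Pi_i$ consists of $\nu_i$, mass $m^{-\delta}$ spread uniformly on $\{1,\dots,J\}$, and the remaining mass at $u$. Its part outside $u$ has mass, first moment and second moment $o(d)$.

Draw $p_1,\dots,p_{m-1}$ independently from $\Pi_i$, and set
$$p_m=n,\qquad S=\sum_jp_j,\qquad P^{(0)}(j)=p_j/S.$$
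By Chebyshev's inequality and $n/m\to\infty$, the event $\mathcal G=\{S\le(1+\delta)n\}$ has probability $1-O(1/m)$. On $\mathcal G$, every target probability is at least $\tau$.

Given $p$, let $X_j\sim\mathrm{Poi}(p_j)$ independently.

**Step 2: the counts are indistinguishable.** Let $g_i(x)=\int e^{-p}p^x/x!\;d\nu_i$. Then $g_i(x)=\sigma\sum_{z\in\mathcal Z_i}F_x(z)$, where
$$F_x(z)=e^{-\lambda-(1+\delta)z^2}\frac{(\lambda+z^2)^x}{x!}.$$
With $\hat F(\theta)=\int F(z)e^{-\mathrm i\theta z}dz$, Poisson summation gives
$$g_1(x)-g_0(x)=\frac{2\sigma\sqrt K}\pi\sum_{l\ \rm odd}\hat F_x(2l\sqrt K).$$
For real $z$ and $v$,
$$\sum_{x\ge0}|F_x(z+\mathrm iv)|\le e^{-(1+\delta)(z^2-v^2)+z^2+v^2}=e^{-\delta z^2+(2+\delta)v^2}.$$
Moving the contour to $v=-\theta/(2(2+\delta))$ yields
$$\sum_x|\hat F_x(\theta)|\le\sqrt{\pi/\delta}\;e^{-\theta^2/(4(2+\delta))}.$$
Since $\sigma\sqrt K\to0$, it follows that for large $m$,
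$$\|g_1-g_0\|_1^2\le e^{-2K/(2+\delta)}\le m^{-1-1.4\delta}.$$

Let $M_i$ be the law of one count under $\Pi_i$. The total masses of $\nu_0$ and $\nu_1$ differ by at most $\|g_1-g_0\|_1$, so $\|M_1-M_0\|_1\le2\|g_1-g_0\|_1$.

The uniform component gives $M_0(x)\ge m^{-\delta-o(1)}$ for $x\le J$, and it cancels in $M_1-M_0$. The other components put mass $O(m^{-2})$ on $x>J$. For $g_i$, this follows from $\sum_xg_i(x)(1+\delta/2)^x=O(1)$, and the same bound holds for $\mathrm{Poi}(u)$. Hence
$$\sum_x\big(\sqrt{M_1(x)}-\sqrt{M_0(x)}\big)^2\le m^{\delta+o(1)}\|M_1-M_0\|_1^2+O(m^{-2})=o(1/m).$$
Squared Hellinger distance is subadditive over products, and $X_m$ has the same law under both priors. The two laws of $(X_1,\dots,X_m)$ are therefore at total variation distance $o(1)$.

**Step 3: the benchmark.** Let $W_t$ be the distribution proportional to $(tu,\dots,tu,n)$. For $t\in[0,1]$, we have $W_t=\beta W_1+(1-\beta)W_0$ with $0\le\beta\le\min\{1,2t\}$.

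Suppose $k\ge2$. Give a source with the fewest samples the point mass $W_0$, whose variance term in (1) is zero. Give all other sources the distribution $W_1$. Together they have at least $N/4$ samples. These distributions are the same under both priors, so revealing them does not help the learner.

By (8), on $\mathcal G$,
$$n\chi^2(P^{(0)},W_t)\le(1+\delta)\sum_{j<m}\frac{(tu-p_j)^2}{p_j}.$$
By (10) and (11), each summand has mean at most $u(1-t)^2+(1+o(1))ut^2d_i+o(d)$. At $t=1/(1+d_i)$, this equals $(1+o(1))ud_i/(1+d_i)$.

Divide the weight $\beta$ among the sources with law $W_1$ in proportion to their sample sizes. On $\mathcal G$, their common value of $V^{(\cdot)}$ is at most $(1+\delta)(1+\sum_{j<m}u/p_j)$, which has mean $O(m(1+d_i))$. Since $\beta\le2/(1+d_i)$, the variance term in (1) contributes $O(m/N)=o(dm/n)$. The term $(m-1)/N$ in $B$ is equally negligible. Thus
$$n\,\mathbb E_i[B\,1_{\mathcal G}]\le(1+\delta+o(1))\,um\,\frac{d_i}{1+d_i}.\tag{12}$$

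**Step 4: the loss of any estimator.** Let $Q$ satisfy (2). Let $\mathcal G'$ be the event that $\mathcal G$ holds and $\sum_jX_j\ge n_0$. It has probability $1-O(1/m)$.

Whenever $\sum_jX_j\ge n_0$, run $Q$ on a randomly ordered random subsample of size $n_0$. Given $p$ and the total count, this subsample is i.i.d. from $P^{(0)}$. Otherwise let $Q$ be uniform. Then
$$\mathbb E_i[\chi^2(P^{(0)},Q)1_{\mathcal G'}]\le\tilde\Lambda\,\mathbb E_i[B\,1_{\mathcal G}].$$

Put $t_j=\min\{1,nQ(j)/u\}$ and
$$\gamma(t,p)=\begin{cases}u(1-t)^2-2\delta u,&p=u,\\ u^2t^2/p-2u,&p\ne u.\end{cases}$$
On $\mathcal G$ we have $SQ(j)\ge t_ju$, and also $SQ(j)\le(t_j+\delta)u$ if $t_j<1$. The inequalities $(1-t-\delta)_+^2\ge(1-t)^2-2\delta$ and $(x-p)_+^2\ge x^2-2xp$ give
$$(1+\delta)n\,\chi^2(P^{(0)},Q)\ge\sum_j\frac{(SQ(j)-p_j)^2}{p_j}\ge\sum_{j<m:\,X_j=0}\gamma(t_j,p_j).$$
The last sum is always at most $m^{1+o(1)}$ in absolute value. Removing the indicator of $\mathcal G'$ therefore changes its expectation by only $m^{o(1)}$.

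Given the counts, the source samples and the randomization, each $p_j$ with $j<m$ and $X_j=0$ has law proportional to $e^{-p}\Pi_i(dp)$. This law gives mass $1-o(1)$ to $u$, and its normalizing constant is at most one. By (10) and (11), the conditional mean of $\gamma(t_j,p_j)$ is at least
$$u\big\{(1-o(1))[(1-t_j)^2+d_it_j^2]-3\delta\big\}.$$
Define
$$\Xi_i=\frac1m\sum_{j<m:\,X_j=0}\big[(1-t_j)^2+d_it_j^2\big].$$
We have shown that
$$(1+O(\delta))\,\tilde\Lambda\,\frac{n\,\mathbb E_i[B1_{\mathcal G}]}{um}\ge\mathbb E_i\Xi_i-5\delta.\tag{13}$$

**Step 5: comparing the priors.** Both $\Xi_0$ and $\Xi_1$ are nonnegative. Since $(1-t)^2+t^2\ge\frac12$,
$$\Xi_0+d\,\Xi_1\ge\frac{1+d}2\cdot\frac{\#\{j<m:X_j=0\}}m.$$
Integrate this against the minimum of the two data laws. The last fraction lies in $[0,1]$ and has mean $e^{-u}+o(1)$, so Step 2 gives
$$\mathbb E_0\Xi_0+d\,\mathbb E_1\Xi_1\ge\frac{1+d}2\,(e^{-u}-o(1)).$$
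Add (13) for $i=0$ to $d$ times (13) for $i=1$, and use (12):
$$(1+O(\delta))\,\tilde\Lambda\,\frac{2d}{1+d}\ge(1+d)\Big(\frac12-O(\delta)\Big).$$
Therefore
$$\tilde\Lambda\ge(1-O(\delta))\frac{(1+d)^2}{4d}=\frac{1-O(\delta)}{1-e^{-4y}}.$$
Since $y^2=(1+O(\delta))c$ and $\delta$ is arbitrary, this proves the claim for $k\ge2$.

For $k=1$, give the source the law $W_1$. Under $\Pi_0$, Step 3 with $t=1$ gives $n\mathbb E_0[B1_{\mathcal G}]\le(1+\delta+o(1))umd$. Under $\Pi_1$, use $nB\le(1+\delta)m$. The same addition gives
$$(1+O(\delta))\,\tilde\Lambda\,d\,(1+1/u)\ge\tfrac12-O(\delta).$$
Fixing a small $\delta$ yields $\tilde\Lambda=\Omega(1/d)=\Omega(c^{-1/2})$. ∎

## B Proof of Theorem 5

Let $w=\max\{\sqrt{n_0\tau},1/r\}$. We may assume $w\le1$. Put $v=\sqrt{mw}=m^{1/2-o(1)}$.

Let $T_x$ be the distribution with mass $x/n_0$ on symbol $1$ and the rest spread uniformly over the other symbols. All sources have law $T_v$. The target is $T_1$ or $T_{w^2}$, and both have all entries at least $\tau$.

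For either target, $B\le m/n_0$. For the target $T_1$, pooling the sources in (1) gives
$$B\le\frac{2v^2}{n_0}+\frac{4m}N\le\frac{6wm}{n_0}.$$

Use the norm $\|x\|^2=\sum_jx_j^2/T_1(j)$, and let $\mathcal F$ be the event that the following three conditions hold.

1. Symbol $1$ is absent from the target sample.
2. $\hat P^{(i)}(1)\ge v/(2n_0)$ for every $i\ge1$.
3. The squared distance from $\hat P^{(0)}-T_1$ to the span of $\{\hat P^{(i)}-T_1:i\ge1\}$ is at least $m/(4n_0)$.

Under the target $T_1$, the first condition has probability tending to $1/e$. The second fails with probability at most $ke^{-v/8}=o(1)$.

For the third, Pearson's statistic $n_0\|\hat P^{(0)}-T_1\|^2$ has mean $m-1$. By the classical formula, its variance is
$$2(m-1)+\frac1{n_0}\Big(\sum_j\frac1{T_1(j)}-m^2-2m+2\Big)=O(m).$$
Given the sources, the projection of $\hat P^{(0)}-T_1$ onto the span has expected squared norm at most $k/n_0$. The third condition thus holds with probability $1-o(1)$, and $\mathbb P(\mathcal F)\ge1/3$ for large $m$. Every outcome in $\mathcal F$ is at least as likely under $T_{w^2}$ as under $T_1$.

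Suppose $\mathcal F\cap\{\hat\alpha_0\ge1/2\}$ has probability at least $1/6$ under $T_1$. By the third condition, the expected loss under $T_1$ is at least $m/(96n_0)$. The ratio is then at least $1/(576w)$.

Otherwise, $\mathcal F\cap\{\hat\alpha_0<1/2\}$ has probability at least $1/6$ under $T_{w^2}$. On this event $Q(1)\ge v/(4n_0)$, so symbol $1$ contributes at least
$$\frac{(v/4-w^2)^2}{w^2n_0}\ge\frac m{64wn_0}.$$
The ratio is then at least $1/(384w)$. ∎

## C Proofs of Lemmas 6 and 7

**Proof of Lemma 6.** For $p\ge\lambda$ the cosine lies in $[-1,1]$, so $p\psi(p)\in[\tanh^2y,1]$.

Let $H_l$ be the Hermite polynomials, defined by $\sum_lH_l(s)t^l/l!=e^{2st-t^2}$. Put $g(x)=H_{2x}(\sqrt K)/H_{2x}(0)$, where $H_{2x}(0)=(-1)^x(2x)!/x!$. The even part of the generating function at $t^2=-p$ gives
$$\sum_xg(x)\frac{p^x}{x!}=e^p\cos(2\sqrt{Kp}).$$
Indritz's inequality [15] states that $|H_l(s)|\le\sqrt{2^ll!}\,e^{s^2/2}$ for all real $s$. Hence
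$$|g(x)|\le e^{K/2}\Big(4^x\Big/\binom{2x}x\Big)^{1/2}\le e^{K/2}\sqrt{2x+1}.$$

Replacing $p$ by $p-\lambda$ in this entire series shows that
$$g_\lambda(x)\triangleq e^\lambda\sum_{l\ge0}g(x+l)\frac{(-\lambda)^l}{l!}\quad\text{satisfies}\quad\mathbb E\,g_\lambda(X)=\cos\big(2\sqrt{K(p-\lambda)}\big)$$
for all $p\ge0$. Taking $p=0$ gives $g_\lambda(0)=\cosh2y$.

Let $h=(\cosh2y-g_\lambda)/(\cosh2y+1)$. Then $h(0)=0$, $\mathbb Eh(X)=p\psi(p)$, and $|h(x)|$ is at most an absolute constant times $e^{K/2}\sqrt{x+1}$. Shifting the Poisson sum gives
$$\mathbb E\frac{h(X+1)}{X+1}=\psi(p),\qquad\mathbb E[Xh(X-1)]=p^2\psi(p),$$
where the first identity uses $h(0)=0$. The required function is
$$U(q,x)=q^2\frac{h(x+1)}{x+1}-2q\,h(x)+x\,h(x-1),$$
with the last term zero at $x=0$. ∎

**Proof of Lemma 7.** If $a=1$ almost surely, take $b=1$ and any $q=f\in I$. Otherwise, put $o=(1-a)s$. Among all functions $\mu$ of $(a,s)$ with values in $[1,\rho]$, let $\mu_*$ minimize $\mathbb E[\mu o^2]/\mathbb E\mu$. Define
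$$\omega=\frac{\sqrt{\mu_*}}{\mathbb E\sqrt{\mu_*}},\qquad b=\mathbb E[\omega a],\qquad f=\frac{\mathbb E[\omega o]}{1-b}.$$
Then $b\in[0,1)$ and $f\in I$. From $(\sqrt{\mu_*}-1)(\sqrt\rho-\sqrt{\mu_*})\ge0$ we get Kantorovich's inequality
$$\mathbb E\mu_*\le(1+\sqrt\rho)\,\mathbb E\sqrt{\mu_*}-\sqrt\rho\le\kappa_\rho\,(\mathbb E\sqrt{\mu_*})^2.$$
Thus $\mathbb E\omega^2\le\kappa_\rho$. By Cauchy–Schwarz, for every $p>0$,
$$\ell(b,f;p)=(\mathbb E[\omega a])^2+\frac{(\mathbb E[\omega(1-a)(s-p)])^2}p\le\kappa_\rho\,\mathbb E\,\ell(a,s;p).$$
This proves the first part of (6) for any $q$.

For the third part, Jensen's inequality and the choice of $\mu_*$ give, for every admissible $\mu$,
$$(1-b)^2f^2\le\frac{\mathbb E[\mu_*o^2]}{(\mathbb E\sqrt{\mu_*})^2}\le\kappa_\rho\frac{\mathbb E[\mu_*o^2]}{\mathbb E\mu_*}\le\kappa_\rho\frac{\mathbb E[\mu o^2]}{\mathbb E\mu}.$$
Hence $\mathbb E[\mu A]\le0$. Take $\mu=\rho$ where $A>0$ and $\mu=1$ elsewhere.

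Finally, $D'(p)=C-A/p^2$ with $C=(1-b)^2-\Gamma(1-a)^2$. Cauchy–Schwarz gives
$$\delta\kappa_\rho\,\mathbb E(1-a)^2\le-\mathbb EC\le\Gamma\,\mathbb E(1-a)^2,\qquad-\mathbb EA\ge\delta\kappa_\rho\,\mathbb Eo^2.$$
Set $q^2=\mathbb EA/\mathbb EC$. Then $\mathbb ED'(q)=0$ and $q^2\ge\frac\delta{1+\delta}(\min I)^2$. The identity
$$q^2-f^2=\frac{\Gamma\,\mathbb E[(1-a)^2(s^2-f^2)]}{-\mathbb EC}$$
gives the rest of (7). ∎

## D Proof of Theorem 8

The parameters are those of Section 3.2. We have $m^{-o(1)}\le\lambda\le1$ and $\rho,\Gamma=m^{o(1)}$, and $\rho$ is bounded away from $1$. Let $\eta$ denote a sufficiently large quantity of the form $m^{1-\delta+o(1)}$.

**Step 1: reductions.** The samples run out with probability $e^{-\Omega(n_0)}$, independently of their values. This adds $o(1/n_0)$ to the expected loss. It therefore suffices to analyze independent counts $X_j\sim\mathrm{Poi}(p_j)$ and $Y_j\sim\mathrm{Poi}(\delta p_j)$.

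Normalization does not increase the expected loss. For $Z\ge1$, this follows from (8). For $Z<1$,
$$Q-P^{(0)}=(\tilde Q-ZP^{(0)})+(1-Z)(\check P-P^{(0)}).$$
Given $\tilde Q$, the second term has mean zero and contributes $(1-Z)^2(m-1)/\lceil\delta n_0\rceil\le(1-Z)^2$, so (8) applies again. It remains to bound $n\,\mathbb E\chi^2(P^{(0)},\tilde Q)$.

By (9), the event $\mathcal E=\{p_j\in I_j\text{ for all }j\}$ fails with probability $e^{-\Omega(\log^2m)}$. In Steps 2–4, we condition on the source samples and on counts $Y$ for which $\mathcal E$ holds. The candidates and responses are then fixed.

**Step 2: the population game.** Let $\psi_j=1/\max I_j$ for frequent $j$, and $\psi_j=\psi(p_j)$ otherwise. For frequent $j$, we have $\max I_j/\min I_j=1+o(1)\le\rho$. With Lemma 6, this gives $\psi_j\le1/p_j\le\rho\psi_j$ for all $j$.

The mean of $\hat\Phi$ is $\Phi=\sum_j\phi_j$, where
$$\phi_j=D_j(q_j)+D_j'(q_j)(p_j-q_j)+\frac{\rho(A_j)_+-(A_j)_-}{q_j^2}\,(p_j-q_j)^2\psi_j.$$
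Comparing with (5), we obtain
$$\sum_j\ell(b_j,f_j;p_j)\le\Gamma\sum_j\ell(a,s_j;p_j)+\Phi(\mathbf b,\mathbf a).\tag{14}$$

Every $x\in I_j$ satisfies $|\sqrt x-\sqrt{p_j}|\le2\log m$, and both $x$ and $p_j$ are at least $\lambda$. Hence
$$|x-p_j|\le m^{o(1)}\sqrt{p_j},\qquad m^{-o(1)}\le x/p_j\le m^{o(1)}.\tag{15}$$
This applies to $s_j$ and $f_j$. By (7) and $|q_j-f_j|\le|q_j^2-f_j^2|/f_j$, it also applies to $q_j$. Since $\partial_p\ell(a,s;p)=(1-a)^2(1-s^2/p^2)$, it follows that
$$|D_j(q_j)|,\quad\sqrt{p_j}\,|D_j'(q_j)|,\quad|A_j|/q_j^2,\quad|\phi_j|\ \le\ m^{o(1)},\tag{16}$$
uniformly over symbols, candidates and responses.

**Step 3: the value of the game.** Let $\zeta$ be any distribution on candidates. Draw $R$ candidates independently from $\zeta$, and let $\mathbf b$ be the response to this list. By (6), the average of each $\phi_j$ over the list is nonpositive.

The pair $(a,s_j)$ takes at most $(G+1)^2$ values. Its empirical law is therefore within expected $\ell_1$ distance $(G+1)/\sqrt R=O(m^{-\delta})$ of its law under $\zeta$. By (16), some list gives $\mathbb E_{\mathbf a\sim\zeta}\Phi(\mathbf b,\mathbf a)\le\eta$.

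The minimax theorem for finite games now yields a distribution $\xi_*$ on responses with
$$\max_{\mathbf a}\mathbb E_{\mathbf b\sim\xi_*}\Phi(\mathbf b,\mathbf a)\le\eta.\tag{17}$$

**Step 4: uniform estimation.** A rounded vector $(s_j)$ is determined by which of at most $mG$ half-spaces of $\mathbb R^k$ contain the source weights. There are thus at most $(G+1)(mG+1)^k$ candidates. The number of pairs $(\mathbf b,\mathbf a)$ is at most $\exp(m^{4\delta+o(1)})$.

Put $\Delta_j=1+|\sqrt{X_j}-\sqrt{p_j}|$, so that $|X_j-p_j|\le m^{o(1)}\Delta_j^2\sqrt{p_j}$. If $j$ is not frequent, then $p_j,q_j\le m^{o(1)}$. By Lemma 6, (15) and (16), the $j$th summand of $\hat\Phi$ is at most $e^{K/2}m^{o(1)}\Delta_j^4$ in absolute value. The same bound holds for the realized loss
$$\frac{(b_jX_j+(1-b_j)f_j-p_j)^2}{p_j},$$
whose mean is $\ell(b_j,f_j;p_j)$.

Replace each summand by zero when $\Delta_j>1+\log m$. By (9), this changes no summand except with probability $e^{-\Omega(\log^2m)}$, and it changes the mean of each sum by $o(1)$. Apply Hoeffding's inequality and a union bound. Except with probability $e^{-\Omega(\log^2m)}$, every $\hat\Phi(\mathbf b,\mathbf a)$ and every total realized loss is then within
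$$e^{K/2}\,m^{1/2+2\delta+o(1)}=m^{1-\delta+o(1)}\le\eta$$
of its mean.

On this event, (17) and the choice of $\xi$ give $\max_{\mathbf a}\mathbb E_{\mathbf b\sim\xi}\Phi(\mathbf b,\mathbf a)\le3\eta$. By convexity of the loss and (14),
$$n\chi^2(P^{(0)},\tilde Q)\le\Gamma\min_{\mathbf a}\sum_j\ell(a,s_j;p_j)+4\eta.\tag{18}$$

**Step 5: comparison with the oracle.** Let $s^\circ=n\sum_{i\ge1}\alpha_i^*\hat P^{(i)}/(1-\alpha_0^*)$. If $\alpha_0^*=1$, let $s^\circ=n\hat P^{(1)}$.

On $\mathcal E$, projection onto $I_j$ does not increase $|s_j^\circ-p_j|$. By (15), rounding the projected vector and $\alpha_0^*$ costs at most $m^{1+o(1)}/G$. The minimum in (18) is therefore at most $\sum_j\ell(\alpha_0^*,s_j^\circ;p_j)+m^{1-\delta+o(1)}$. Since $\hat P^{(0)}$ is unbiased and independent of the sources,
$$\mathbb E\sum_j\ell(\alpha_0^*,s_j^\circ;p_j)=(\alpha_0^*)^2m+n(1-\alpha_0^*)^2\,\mathbb E\chi^2(P^{(0)},s^\circ/n)\le\frac m{m-1}\,n_0L^*.$$

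It remains to treat the exceptional events. The value $n\tilde Q(j)$ always lies in the convex hull of $I_j\cup\{X_j\}$, so
$$n\chi^2(P^{(0)},\tilde Q)\le m^{o(1)}\sum_j\big(\Delta_j+|\sqrt{Y_j/\delta}-\sqrt{p_j}|\big)^4.$$
By (9), the right side has second moment at most $m^{2+o(1)}$. By Cauchy–Schwarz, the exceptional events contribute $o(1)$.

Altogether,
$$\mathbb E\chi^2(P^{(0)},Q)\le\frac{\Gamma m}{(1-3\delta)(m-1)}\,L^*+\frac{m^{1-\delta+o(1)}}{n_0}.$$
By (4), $\Gamma=(1+O(\delta))\kappa(\min\{c,1/\delta\})\le(1+O(\delta))\kappa(c)$. ∎

## E Proofs of Theorem 2 and Corollary 3

Under (3), $B\ge m^{1-o(1)}/n_0$, so the remainder in Theorem 8 is $o(B)$. Since $\delta$ is arbitrary,
$$\Lambda\le(1+o(1))\,\kappa(c)\qquad\text{whenever }c\ge m^{-o(1)}.\tag{19}$$

**Theorem 2.** The hypotheses imply $c\ge r^{-2}$ eventually, so (19) applies. For the lower bound, it suffices to consider subsequences on which $c$ is bounded or tends to infinity. Theorem 4 covers the first case. In the second, $\Lambda\ge1=(1-o(1))\kappa(c)$. ∎

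**Corollary 3.** Let $M=\min\{r,c^{-1/2}\}$. If $c<r^{-2}$, then $\Lambda\le r=M$. Otherwise, (19) and $\kappa(c)\le1+1/(4\sqrt c)$ give $\Lambda=O(1+M)$.

For the lower bound, recall that $\Lambda\ge1$, and suppose that $\Lambda/M\to0$ along a subsequence. Then $M\to\infty$. Raise $\tau$ so that $c$ becomes $c'=1/(\Lambda M)\ge c$. This cannot increase the price. We have $c'\to0$ and $r\sqrt{c'}\ge\sqrt{M/\Lambda}\to\infty$. Theorem 4 then gives $\Lambda=\Omega(\sqrt{\Lambda M})$, which contradicts $\Lambda/M\to0$. ∎
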